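# Censoring Can Double the Efficiency of Every Kernel Stein Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Right censoring destroys information, so one expects it to shrink a discrepancy and to weaken a goodness-of-fit test. We determine how far this expectation fails for kernel Stein discrepancies of time-to-event data. For the survival and martingale discrepancies of Fernández, Rivera, Xu and Gretton, censoring an arbitrarily small fraction of the sample can increase the discrepancy, and the Pitman efficiency of the test, by an unbounded factor. A singular kernel derived from fractional Brownian motion with Hurst index $H$ reduces the worst-case factor to exactly $1/\sin^2(\pi H)$. No kernel removes the effect. Over all square-integrable Stein kernels that do not involve the censoring law, the infimum of the worst-case factor is exactly two, for every null density, level and power. We also find the sharp constant under every other moment condition, and show that two is the sharp constant for the local power of general asymptotically unbiased tests.

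## 1 Introduction

In a survival study, some subjects stop being observed before their event occurs. Such right censoring is a random transformation of the data, and it is the same under the null and the alternative. By the data-processing inequality, it can only decrease divergences such as the Kullback–Leibler divergence.

Fernández, Rivera, Xu and Gretton [10] extended the kernel Stein discrepancy (KSD) [3, 16] to censored observations. Their survival and martingale Stein operators can be evaluated without knowing the censoring law, but the resulting discrepancies still depend on it. This raises a question. *Can censoring increase the discrepancy, so that a test gains from discarding follow-up? If so, how small can the gain be made by choosing the kernel?*

Related work includes the maximum mean discrepancy (MMD) test for censored data [9], a common framework for Stein operators [22], and recent kernel tests of composite hypotheses [8]. It is familiar that a one-dimensional log-rank statistic can lose power with longer follow-up when hazards cross, and omnibus tests are meant to protect against this cancellation. It is also known that every omnibus test has little local power outside finitely many directions [14, 18]. That limitation compares different alternatives. Here the alternative is held fixed and only the amount of data changes. To our knowledge, the size of the gain from censoring has not been studied for omnibus tests.

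In this paper we answer the question with sharp constants.

* For ordinary reproducing kernels the gain is unbounded. For the martingale operator with a Gaussian kernel, it is unbounded under every nontrivial censoring law.
* If the kernel has a finite moment of order $r$, censoring can multiply the squared discrepancy by more than $1/\sin^2(\pi/2r)$. Fractional Brownian kernels show that this constant is optimal. It equals $2$ when $r=2$, the usual condition for a weighted chi-square limit.
* Under light censoring, the worst-case gain in squared discrepancy equals the worst-case gain in Pitman efficiency.
* The constant $2$ is also sharp for the local power of tests that need not involve kernels at all.

The alternatives that achieve these gains depend on the test. The results therefore describe an unavoidable defect of omnibus tests, and are not a recommendation to discard data.

The proofs relate the gain to the angle between past and future, an idea due to Helson and Szegő [13] in the stationary case. Our kernels need not be stationary, so we use an estimate for basic sequences of the type studied in [12, 17]. We need its exact exponent, which we derive from theorems of Arveson [1] and of Crouzeix and Palencia [5]. The critical index $H=3/4$ is the square-integrability threshold familiar from mixed fractional Brownian motion [2].

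Section 2 gives the background. Section 3 treats discrepancies, Section 4 treats tests, and Section 5 works out two examples. Proofs are in Appendix A, and the published results they use are stated in Appendix B.

## 2 Background

**Censored data.** The null density $f_0$ is positive and continuous on $(0,\infty)$. Its distribution, survival, hazard and cumulative hazard functions are $F_0,S_0,\lambda_0,\Lambda_0$. An *alternative* is a lifetime $X$ with a density such that $f_X/f_0$ is bounded. The censoring time $C\in(0,\infty]$ is independent of $X$ and has survival function $S_C$. We observe $O=(T,\Delta)$, where $T=\min(X,C)$ and $\Delta=1\{X\le C\}$.

Expectations are written $\mathbb E_{X,C}$, or $\mathbb E_{0,C}$ under the null. The case $C=\infty$ means no censoring. The censored fraction under the null is
$$\operatorname{cf}(C)=\int(1-S_C)\,dF_0=\mathbb E\,S_0(C).$$
All $L^r$ norms refer to $F_0$ or $F_0\otimes F_0$.

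**Stein operators.** With $M(t)=\Delta1\{T\le t\}-\Lambda_0(T\wedge t)$, put
$$(\mathcal L\phi)(T,\Delta)=\int\phi\,dM=\Delta\phi(T)-\int_0^T\phi\,d\Lambda_0 .$$
The standard martingale isometry [7, 19] is
$$\mathbb E_{0,C}[\mathcal L\phi\,\mathcal L\psi]=\int\phi\psi S_C\,dF_0,\qquad \phi,\psi\in L^2. \tag{2.1}$$
The martingale and survival operators of [10] are
$$\mathcal T_0^{(m)}\omega=\mathcal L(\omega'/\lambda_0),\qquad \mathcal T_0^{(s)}\omega=\mathcal L\big((\lambda_0\omega)'/\lambda_0\big).$$
In fact, every function of $O$ that is centred under the null for all censoring laws has the form $\mathcal L\phi$ (Appendix B). The proportional operator of [10] uses the empirical risk set and is not considered here.

**Alternatives.** Define the *excess* of $X$ by
$$a_X=\frac{f_X}{f_0}-\frac{S_X}{S_0}=\Big(\frac{\lambda_X}{\lambda_0}-1\Big)\frac{S_X}{S_0}.$$
This is a bounded function, and
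$$\mathbb E_{X,C}[\mathcal L\phi]=\int\phi\,S_C\,(f_X-\lambda_0S_X)\,dt=\int\phi\,S_C\,a_X\,dF_0. \tag{2.2}$$

Let $\mathcal A$ be the space of bounded measurable functions with bounded support. For $a\in\mathcal A$ and small $|\eta|$, the function $S_0(t)\big(1-\eta\int_0^ta\,d\Lambda_0\big)$ is the survival function of an alternative with excess $\eta a$. We call its density $f_{\eta a}$. Under any censoring, the likelihood ratio of $O$ relative to the null is $1+\eta\mathcal La$.

**Kernel Stein discrepancies.** The following definition covers all choices of operator and kernel at once.

**Definition 1.** A *kernel* is a symmetric function $q\in L^1$ such that the form
$$\mathcal Q(a,b)=\iint q(s,t)a(s)b(t)\,dF_0(s)\,dF_0(t)$$
is positive semidefinite on bounded functions, and $q$ is not almost everywhere zero on any square $(c,\infty)^2$. We write $\mathcal Q(a)=\mathcal Q(a,a)$, and $\mathcal K_r$ for the set of kernels in $L^r$. A kernel is *ordinary* if $q(s,t)=\langle\Phi(s),\Phi(t)\rangle$ for a measurable map $\Phi$ into a separable Hilbert space.

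The condition on squares excludes only discrepancies that ignore all late times. The Stein kernel associated with $q$ is $h_q(O,O')=\iint q\,dM\,dM'$. For independent $O,O'$, equation (2.2) and Fubini's theorem give
$$\operatorname{KSD}_q^2(X;C):=\mathbb E_{X,C}\,h_q(O,O')=\mathcal Q(S_Ca_X). \tag{2.3}$$

The discrepancy m-KSD of [10], with reproducing kernel $K$, is the ordinary case $\Phi(t)=\partial_tK(t,\cdot)/\lambda_0(t)$. The discrepancy s-KSD has $\Phi(t)=\partial_t\big(\lambda_0(t)K(t,\cdot)\big)/\lambda_0(t)$. The uniformised version mKSDu of [10] and the MMD of [9] are also ordinary.

For $q\in\mathcal K_2$, equation (2.1) gives $\mathbb E_{0,\infty}h_q^2=\|q\|_2^2$. Thus $\mathcal K_2$ expresses the usual square-integrability of the Stein kernel.

## 3 The Censoring Gain

**Definition 2.** The *gain* $\Gamma(q,C)$ is the least constant $\Gamma$ such that
$$\operatorname{KSD}_q^2(X;C)\le\Gamma\,\operatorname{KSD}_q^2(X;\infty)\quad\text{for every alternative }X.$$
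It is $\infty$ if there is no such constant. For $0<\varepsilon\le1$, let
$$\Gamma_\varepsilon(q)=\sup_{\operatorname{cf}(C)\le\varepsilon}\Gamma(q,C),\qquad \Gamma_0(q)=\lim_{\varepsilon\downarrow0}\Gamma_\varepsilon(q).$$

The data-processing inequality would say that $\Gamma_1(q)=1$. By (2.3), homogeneity and dominated convergence, $\Gamma(q,C)$ is also the least constant such that
$$\mathcal Q(S_Ca)\le\Gamma\,\mathcal Q(a)\quad\text{for all }a\in\mathcal A. \tag{3.1}$$

The uncensored baseline is only a convenience. If the data are already censored by an independent $C_0$ with $S_{C_0}>0$, then $a\mapsto S_{C_0}a$ is a bijection of $\mathcal A$. Further censoring by $C$ therefore has the same gain.

### 3.1 A lower bound for every kernel

**Theorem 3.** Let $0<\varepsilon\le1$.

1. If $q\in\mathcal K_r$ with $1<r<\infty$, then $\Gamma_\varepsilon(q)>1/\sin^2\!\big(\tfrac{\pi}{2r}\big)$.
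2. If $q$ is ordinary, then $\Gamma_\varepsilon(q)=\infty$.

Both statements hold even if only constant censoring times are allowed.

By dominated convergence, a strict violation of (3.1) survives smoothing of $a$ and of the law of $C$. So the effect is not caused by discontinuities. For the Gaussian kernel, there is no need to choose the censoring law at all.

**Proposition 4.** Suppose that $f_0$ has a finite mean, and let $q$ be the kernel of m-KSD with a Gaussian $K$. Then $\Gamma(q,C)=\infty$ for every $C$ with $\mathbb P(C<\infty)>0$.

### 3.2 Fractional Brownian kernels

By Theorem 3, a finite gain requires a kernel that is not ordinary. For $1/2<H<1$, define
$$q_H(s,t)=H(2H-1)\,S_0(s)S_0(t)\,|F_0(s)-F_0(t)|^{2H-2}.$$
This is what mKSDu becomes when $K$ is the covariance of fractional Brownian motion. It belongs to $L^r$ exactly when $r<1/(2-2H)$.

**Theorem 5.** The function $q_H$ is a kernel, and $\operatorname{KSD}_{q_H}(X;C)=0$ if and only if $S_Ca_X=0$ almost everywhere. For every $\varepsilon\in[0,1]$,
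$$\Gamma_\varepsilon(q_H)=\frac1{\sin^2(\pi H)}.$$
Consequently, for $1<r<\infty$,
$$\inf_{q\in\mathcal K_r}\Gamma_\varepsilon(q)=\frac1{\sin^2\!\big(\frac{\pi}{2r}\big)},\qquad\text{and in particular}\qquad\inf_{q\in\mathcal K_2}\Gamma_\varepsilon(q)=2 .$$

Approaching the value $2$ has a cost. Without censoring, the test statistic of Section 4 has a limit with mean $\mathcal Q(a)$ under $f_{a/\sqrt n}$, and with standard deviation $\sqrt2\|q\|_2$ under the null. The ratio of the two must become small.

**Proposition 6.** There is an absolute constant $c_*$ such that, for all $q\in\mathcal K_2$ and all $a\in\mathcal A$ with $\|a\|_2=1$,
$$\frac{\mathcal Q(a)}{\|q\|_2}\le c_*\sqrt{\Gamma_1(q)-2}.$$
For each such $a$, the kernels $q_H$ attain this order as $H\downarrow3/4$.

## 4 Goodness-of-fit Tests

### 4.1 Kernel Stein tests

Let $q\in\mathcal K_2$, and fix a level $\alpha$ and a power $p$ with $0<\alpha<p<1$. The test rejects when
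$$U_n=\frac1n\sum_{i\ne j}h_q(O_i,O_j)$$
exceeds its wild bootstrap $(1-\alpha)$-quantile. Omitting the diagonal allows singular kernels. When the diagonal is integrable, as in [10], its contribution converges to a constant, so including it does not change the limiting power.

Let $\mathsf P_C(a)$ be the limiting power under $f_{a/\sqrt n}$ with censoring $C$. If $\mathcal Q(S_Ca)>0$, there is a unique $\eta=\eta_C(a)>0$ with $\mathsf P_C(\eta a)=p$ (Appendix A.3). As $\tau\to0$, the sample size that gives power $p$ against $f_{\tau a}$ is asymptotic to $\eta_C(a)^2/\tau^2$. The Pitman efficiency of censored relative to uncensored observation is therefore
$$\operatorname{ARE}(a,C)=\frac{\eta_\infty(a)^2}{\eta_C(a)^2}.$$
We define it for pairs with $\mathcal Q(S_Ca)>0$, and set $\eta_\infty(a)=\infty$ if $\mathcal Q(a)=0$. A value of $2$ means that the censored study needs half as many subjects.

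**Theorem 7.** For every $q\in\mathcal K_2$ and all $0<\alpha<p<1$,
$$\lim_{\varepsilon\downarrow0}\ \sup_{a\in\mathcal A,\ \operatorname{cf}(C)\le\varepsilon}\operatorname{ARE}(a,C)=\Gamma_0(q).$$
In particular, the limit is always at least $2$. It is infinite for ordinary kernels, and it equals $1/\sin^2(\pi H)$ for $q_H$ with $3/4<H<1$.

The supremum is nondecreasing in $\varepsilon$, so it is at least $2$ for every $\varepsilon>0$. Light censoring is needed only for the upper bound, because heavy censoring also reduces the null variance.

### 4.2 General tests

Any test for complete data can be applied to censored data by imputation. Each censored observation is replaced by a draw from $F_0$ conditioned to exceed $T$. (The statistic of [9] averages over this imputation.)

For $C=c$, the imputed lifetime has hazard $\lambda_X$ before $c$ and $\lambda_0$ after $c$, so its excess is $1_{(0,c)}a_X$. Averaging over $C$ shows that censoring followed by imputation turns $f_a$ into $f_{S_Ca}$. The null law is unchanged.

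Consider any sequence of tests for uncensored samples whose power under $f_{a/\sqrt n}$ converges to a limit $\mathsf P(a)$ for each $a\in\mathcal A$. Call it *asymptotically unbiased* if $\mathsf P(a)\ge\mathsf P(0)=\alpha$ for all $a$. Following [14, 18], measure its local power by the curvature
$$\operatorname{curv}(a)=\lim_{\eta\to0}\eta^{-2}\big(\mathsf P(\eta a)-\alpha\big).$$
A ratio of positive curvatures is the limit of the Pitman efficiency as $p\downarrow\alpha$.

**Theorem 8.** Let $0<\alpha<1$. Every asymptotically unbiased sequence of tests has a curvature.

1. Suppose that, for each $c$, the curvature is positive at some $a$ supported in $(c,\infty)$. Then for every $\varepsilon>0$ there are $a\in\mathcal A$ and a constant $C$ with $\operatorname{cf}(C)\le\varepsilon$ such that
$$\operatorname{curv}(S_Ca)>2\operatorname{curv}(a).$$
2. For every $G>2$ there is an asymptotically unbiased sequence with $\operatorname{curv}(a)>0$ for all $a\neq0$, and with $\operatorname{curv}(S_Ca)\le G\operatorname{curv}(a)$ for all $a$ and $C$.

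Thus, for any test as in part 1, overwriting a small upper tail of the sample with simulated null data more than doubles its local efficiency against some alternative.

## 5 Examples

**Periodic hazards.** The benchmark of [9, 10] has $\lambda_0=1$ and $\lambda_X(t)=1-\cos\nu t$. Take m-KSD with a Gaussian kernel of fixed bandwidth, and put $g(t)=e^{-t}\partial_tK(t,\cdot)$. Here $a_X=-b'$, where
$$b(t)=e^{\sin(\nu t)/\nu}-1=\nu^{-1}\sin\nu t+O(\nu^{-2})$$
uniformly in $t$. By (2.3) and integration by parts,
$$\operatorname{KSD}(X;c)=\Big\|g(c)b(c)-\int_0^cg'b\,dt\Big\|.$$
A second integration by parts shows that the integral is $O(\nu^{-2})$, also for $c=\infty$. Hence
$$\operatorname{KSD}(X;c)=\|g(c)\|\frac{|\sin\nu c|}{\nu}+O(\nu^{-2}),\qquad\operatorname{KSD}(X;\infty)=O(\nu^{-2}).$$
Along frequencies with $|\sin\nu c|\ge1/2$, ending the study at the fixed time $c$ multiplies the squared discrepancy by at least a constant times $\nu^2$.

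**A test with gain four.** Put $u=F_0(T)$, $v=F_0(T')$ and $K_H(u,v)=\frac12(u^{2H}+v^{2H}-|u-v|^{2H})$. The Stein kernel of $q_H$ has the closed form
$$h_{q_H}=\Delta\Delta'(1-u)(1-v)\,\partial_u\partial_vK_H-\Delta(1-u)\,\partial_uK_H-\Delta'(1-v)\,\partial_vK_H+K_H .$$
Only the first term is singular, and it is omitted unless both observations are uncensored. Ties among censoring times therefore cause no difficulty. The choice $H=5/6$ gives a quadratic-time test with an asymptotically valid wild bootstrap and gain exactly $4$. We have not studied its finite-sample performance.

## Appendix A. Proofs and Derivations

### A.1 An estimate for sums of vectors

**Lemma 9.** Let $0<\theta<\pi/2$ and $\beta=2\theta/\pi$. Suppose that vectors $x_1,\dots,x_k$ in a real inner product space satisfy
$$\cos\theta\,\Big\|\sum_{i\le j}u_ix_i\Big\|\le\Big\|\sum_{i\le k}u_ix_i\Big\|\qquad\text{for all }j\le k,\ u\in\mathbb R^k. \tag{A.1}$$
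Then
$$\Big\|\sum_ix_i\Big\|^2\le B_\theta\,k^\beta\sum_i\|x_i\|^2,\qquad B_\theta=14\,\frac{1+\sin\theta}{1-\sin\theta}.$$

*Proof.* Discard zero vectors and assume $k\ge2$. By (A.1), the vectors are linearly independent. Let $\rho=\sin\theta$, $E_j=\operatorname{span}(x_1,\dots,x_j)$ and $E^j=\operatorname{span}(x_{j+1},\dots,x_k)$. Minimising $\|x+ty\|$ over $t$ and using (A.1) gives
$$|\langle x,y\rangle|\le\rho\|x\|\|y\|,\qquad x\in E_j,\ y\in E^j. \tag{A.2}$$

*Step 1: a triangular matrix close to the Gram matrix.* This step is a finite version of the lifting idea of Cotlar and Sadosky [4]. Apply Gram–Schmidt forwards and backwards to get orthonormal bases $(e_l)$ and $(e_i')$ of $E_k$ with
$$E_j=\operatorname{span}(e_1,\dots,e_j),\qquad E^j=\operatorname{span}(e'_{j+1},\dots,e'_k).$$
By (A.2), each corner $\{i>j,\ l\le j\}$ of the matrix $(\langle e_i',e_l\rangle)$ has norm at most $\rho$. By (K1), there is an operator $R$ on $E_k$ with $\|I-R\|\le\rho$ and $\langle e_i',Re_l\rangle=0$ for $i>l$.

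The real matrix $A_{il}=\langle x_i,Rx_l\rangle$ is then upper triangular. For $u\in\mathbb C^k$ and $x=\sum u_ix_i$ in the complexification,
$$\big|u^*Au-\|x\|^2\big|\le\rho\|x\|^2. \tag{A.3}$$
So the numerical range of $A$ lies in the sector $\Sigma=\{z\ne0:|\arg z|\le\theta\}$, and $0<A_{ii}\le(1+\rho)\|x_i\|^2$.

Let $D$ be the diagonal part of $A$, and put $V=D^{-1/2}AD^{-1/2}$. The numerical range of $V$ also lies in $\Sigma$, and $(V-I)^k=0$.

*Step 2: the norm of $V$.* The function $\zeta(z)=(z^{1/\beta}-1)/(z^{1/\beta}+1)$ is holomorphic near $\Sigma$. It satisfies $|\zeta|\le1$ on $\Sigma$ and $\zeta(1)=0$. Its local inverse is
$$\psi(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^\beta=\exp\Big(2\beta\sum_{m\ge0}\frac{\zeta^{2m+1}}{2m+1}\Big)=\sum_{m\ge0}b_m\zeta^m,\qquad b_m\ge0.$$
Let $g(z)=\sum_{m<k}b_m\zeta(z)^m$. Then $g(z)-z=O((z-1)^k)$, so $g(V)=V$. With $s=1-1/k$, we have on $\Sigma$
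$$|g|\le\sum_{m<k}b_m\le s^{-(k-1)}\psi(s)\le 2e\,k^\beta .$$
By (K2), $\|V\|\le2e(1+\sqrt2)k^\beta\le14k^\beta$.

Finally, take $u=(1,\dots,1)$ in (A.3). This gives
$$(1-\rho)\Big\|\sum_ix_i\Big\|^2\le u^*Au\le\|V\|\sum_iA_{ii}\le14k^\beta(1+\rho)\sum_i\|x_i\|^2.\qquad\square$$

### A.2 Proofs of Section 3

#### Proof of Theorem 3

Choose $c_0>0$ with $S_0(c_0)\le\varepsilon$. Suppose that, for some $\theta\in(0,\pi/2)$,
$$\Gamma(q,c)\le\cos^{-2}\theta\quad\text{for all constants }c\ge c_0. \tag{A.4}$$
There is $a\in\mathcal A$, supported in $(c_0,\infty)$, with $|a|\le1$ and $\mathcal Q(a)>0$. Otherwise polarisation would give $q=0$ almost everywhere on $(c_0,\infty)^2$.

Split $(c_0,\infty)$ into consecutive intervals $I_1,\dots,I_k$ of equal $F_0$-mass, and let $x_i=1_{I_i}a$. Give $\mathcal A$ the inner product $\mathcal Q$, identifying vectors whose difference has norm zero. Partial sums are truncations in time, so (3.1) and (A.4) imply (A.1). The set $D_k=\bigcup_iI_i^2$ has measure at most $1/k$, and Lemma 9 gives
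$$0<\mathcal Q(a)\le B_\theta k^\beta\iint_{D_k}|q(s,t)a(s)a(t)|\,dF_0(s)\,dF_0(t). \tag{A.5}$$

For part 1, take $\theta=\frac\pi2-\frac\pi{2r}$, so that $\cos\theta=\sin\frac{\pi}{2r}$ and $\beta=1-1/r$. By Hölder's inequality, the right side of (A.5) is at most $B_\theta\|q1_{D_k}\|_r$. This tends to zero as $k\to\infty$, so (A.4) is false.

For part 2, replace $a$ by $a1\{\|\Phi\|\le N\}$, with $N$ so large that $\mathcal Q(a)$ remains positive. The right side of (A.5) is then at most $B_\theta N^2k^{\beta-1}$, which tends to zero. So (A.4) is false for every $\theta<\pi/2$. $\square$

#### Proof of Proposition 4

Let $\mathcal H$ be the Gaussian reproducing kernel Hilbert space. Put $Ja=\int\partial_tK(t,\cdot)\,a(t)S_0(t)\,dt$, so that $\mathcal Q(a)=\|Ja\|^2$ and $\langle\omega,Ja\rangle=\int\omega'aS_0\,dt$.

If $\Gamma(q,C)<\infty$, the map $Ja\mapsto J(S_Ca)$ extends to a bounded operator $B$ on $\mathcal H$. Testing against all $a\in\mathcal A$ gives $(B^*\omega)'=S_C\,\omega'$ almost everywhere, for every $\omega\in\mathcal H$.

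By (K5), we may regard the elements of $\mathcal H$ as entire functions. Take $\omega=K(0,\cdot)$, whose derivative vanishes only at $0$. The function $m=(B^*\omega)'/\omega'$ is holomorphic on $\mathbb C\setminus\{0\}$ and equals $S_C$ almost everywhere on $(0,\infty)$. By the identity theorem, $m^n\omega'=(B^{*n}\omega)'$ for all $n$. Hence
$$|m(z)|^n|\omega'(z)|\le c_z\|B\|^n,$$
with $c_z$ independent of $n$. It follows that $|m|\le\|B\|$. The singularity at $0$ is removable, and $m$ is constant by Liouville's theorem. Since $S_C(0+)=1$, this forces $C=\infty$ almost surely. $\square$

#### Proof of Theorem 5

Put $\beta=2H-1$ and $\theta=\pi\beta/2$, so that $\cos\theta=\sin\pi H$. To a bounded function $a$ associate $b(u)=(1-u)a(F_0^{-1}(u))$ on $(0,1)$, extended by zero. Define
$$\mathcal V(a_1,a_2)=H\beta\iint_{u>v}(u-v)^{\beta-1}b_1(v)b_2(u)\,dv\,du .$$
Then $\mathcal Q(a_1,a_2)=\mathcal V(a_1,a_2)+\mathcal V(a_2,a_1)$.

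The Fourier transform of $x_+^{\beta-1}e^{-\tau x}$ is a positive constant times $(\tau+i\xi)^{-\beta}$. Apply Plancherel's theorem and let $\tau\downarrow0$. Dominated convergence applies because $\hat b_1,\hat b_2$ are bounded and square integrable. For a constant $c_H>0$, we obtain
$$\mathcal V(a_1,a_2)=c_H\int|\xi|^{-\beta}e^{-i\theta\operatorname{sgn}\xi}\,\hat b_1\overline{\hat b_2}\,d\xi,\qquad
\mathcal Q(a_1,a_2)=2c_H\cos\theta\int|\xi|^{-\beta}\,\hat b_1\overline{\hat b_2}\,d\xi .$$
Thus $\mathcal Q(a)>0$ unless $a=0$ almost everywhere. This proves the first sentence of the theorem.

Now let $a_1=1_{[c,\infty)}a$ and $a_2=1_{(0,c)}a$. Then $\mathcal V(a_1,a_2)=0$. Since $|1-e^{\pm i\theta}\cos\theta|=\sin\theta$, the Cauchy–Schwarz inequality gives
$$|\mathcal Q(a_1,a_2)|=\big|\mathcal Q(a_1,a_2)-2\cos^2\theta\;\mathcal V(a_1,a_2)\big|\le\sin\theta\sqrt{\mathcal Q(a_1)\mathcal Q(a_2)} .$$
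Completing the square yields $\mathcal Q(a)\ge\cos^2\theta\,\mathcal Q(a_2)$. For a random $C$ with independent copy $C'$, it follows that
$$\mathcal Q(S_Ca)=\mathbb E\,\mathcal Q\big(1_{(0,C)}a,1_{(0,C')}a\big)\le\cos^{-2}\theta\;\mathcal Q(a).$$
Hence $\Gamma_\varepsilon(q_H)\le1/\sin^2(\pi H)$.

The reverse inequality follows from Theorem 3 on letting $r\uparrow1/(2-2H)$. The formula for the infimum follows from Theorem 3 on letting $H\downarrow1-1/(2r)$. The case $\varepsilon=0$ follows by taking limits in these bounds. $\square$

#### Proof of Proposition 6

Since $\mathcal Q(a)\le\|q\|_2$, we may assume $\Gamma_1(q)\le3$. Write $\Gamma_1(q)=\cos^{-2}\theta$ and $\beta=2\theta/\pi$. Then $B_\theta$ is bounded by an absolute constant, and $\theta>\pi/4$ by Theorem 3. The derivative of $\cos^{-2}$ is at least $4$ on $[\pi/4,\pi/2)$, so
$$0<2\beta-1\le(\Gamma_1(q)-2)/\pi .$$

Split $(0,\infty)$ into $k$ consecutive intervals such that $x_i=1_{I_i}a$ has $\|x_i\|_2^2=1/k$. Let $\kappa_1\ge\kappa_2\ge\dots\ge0$ be the eigenvalues of the integral operator with kernel $q$. The functions $\sqrt k\,x_i$ are orthonormal, so Ky Fan's principle and Lemma 9 give
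$$\frac1k\sum_{j\le k}\kappa_j\ge\sum_i\mathcal Q(x_i)\ge\frac{\mathcal Q(a)}{B_\theta k^\beta}.$$
Square, sum over $k$, and apply Hardy's inequality:
$$4\|q\|_2^2=4\sum_j\kappa_j^2\ge\frac{\mathcal Q(a)^2}{B_\theta^2}\sum_{k\ge1}k^{-2\beta}\ge\frac{\mathcal Q(a)^2}{B_\theta^2(2\beta-1)}.$$
This proves the bound.

For sharpness, let $H\downarrow3/4$. Then $\|q_H\|_2^2\le2/(4H-3)$ and $\Gamma_1(q_H)-2\asymp H-3/4$. Meanwhile $\mathcal Q(a)$ converges to its value at $H=3/4$, which is positive. $\square$

### A.3 Proofs of Section 4

Let $W$ be an isonormal Gaussian process on $L^2(F_0)$. Let $I_2$ be its double Wiener integral, so that $I_2(\phi\otimes\phi)=W(\phi)^2-\|\phi\|_2^2$.

For $q\in\mathcal K_2$, let $Q$ be the integral operator with kernel $q$. Let $(\kappa_j,\phi_j)$ be its positive eigenvalues and orthonormal eigenfunctions, and put $Z_j=W(\phi_j)$. Write $\mathcal G$ for the closed span of the $\phi_j$. The set $Q^{1/2}\mathcal A$ is dense in $\mathcal G$.

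#### Proof of Theorem 7

*Step 1: the limiting power.* Put $s=\sqrt{S_C}$. By (2.1), the map $s\phi\mapsto\mathcal L\phi$ is an isometry. It carries the operator $sQs$ to the operator with kernel $h_q$, and it carries $sa$ to the score $\mathcal La$. By (K3), under $f_{a/\sqrt n}$,
$$U_n\ \xrightarrow{\ \mathcal D\ }\ I_2((s\otimes s)q)+2W(sQS_Ca)+\mathcal Q(S_Ca).$$

Suppose $sQs\ne0$. The limit is then a sum of independent shifted noncentral chi-square variables with positive weights. Its law is continuous and its support is an interval. In particular, the null limit has a unique $(1-\alpha)$-quantile $y_C$. By (K3) and contiguity, the bootstrap threshold converges in probability to $y_C$. Thus $\mathsf P_C(a)=\Pi_C(Q^{1/2}S_Ca)$, where
$$\Pi_C(x)=\mathbb P\big(I_2((s\otimes s)q)+2W(sQ^{1/2}x)+\|x\|^2>y_C\big),\qquad x\in\mathcal G.$$

For $w=\sum w_j\phi_j\in\mathcal G$ and $d\ge0$, define
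$$\Psi(w,d)=\mathbb P\Big(\sum_j\big[(\sqrt{\kappa_j}Z_j+w_j)^2-\kappa_j\big]+d>y_\infty\Big).$$
Then $\Psi(0,0)=\alpha$, and $\Psi(tw,d)$ is nondecreasing in $t\ge0$ and in $d$. Moreover,
$$\Psi(w,d)=p\quad\Longrightarrow\quad\Psi(tw,t^2d)<p\quad\text{for }0\le t<1. \tag{A.6}$$
If $d>0$, this holds because the distribution function of the sum is strictly increasing where it lies in $(0,1)$. If $d=0$, then some $w_j\ne0$, since $p>\alpha$. Condition on the other normal variables and shrink $w_j$ first. The conditional probability strictly decreases wherever it was below one, and that event has positive probability because $p<1$.

The same argument applies to $\eta\mapsto\mathsf P_C(\eta a)$ when $\mathcal Q(S_Ca)>0$. This function is continuous and runs from $\alpha$ to $1$, so $\eta_C(a)$ exists and is unique.

*Step 2: light censoring.* Write $x_n\rightsquigarrow(w,d)$ if $x_n\to w$ weakly and $\|x_n-w\|^2\to d$. Every bounded sequence in $\mathcal G$ has a subsequence that converges in this sense.

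Suppose $\operatorname{cf}(C_n)\to0$. Then $s_n=\sqrt{S_{C_n}}\to1$ in measure. Hence $(s_n\otimes s_n)q\to q$ in $L^2$, and $y_{C_n}\to y_\infty$. Since $Q^{1/2}$ is compact,
$$x_n\rightsquigarrow(w,d)\quad\Longrightarrow\quad\Pi_{C_n}(x_n)\to\Psi(w,d). \tag{A.7}$$
Also $\Pi_{C_n}(x_n)\to1$ if $\|x_n\|\to\infty$.

Take pairs $(a_n,C_n)$ with $\operatorname{cf}(C_n)\to0$ and $\mathcal Q(S_{C_n}a_n)>0$. Put
$$R_n=\operatorname{ARE}(a_n,C_n),\qquad g_n=\mathcal Q(S_{C_n}a_n)/\mathcal Q(a_n).$$
If $\mathcal Q(a_n)=0$, both are infinite. Otherwise define
$$x_n=\eta_\infty(a_n)\,Q^{1/2}a_n,\qquad x_n'=\eta_{C_n}(a_n)\,Q^{1/2}S_{C_n}a_n .$$
Then
$$\Pi_\infty(x_n)=\Pi_{C_n}(x_n')=p,\qquad R_n=g_n\,\frac{\|x_n\|^2}{\|x_n'\|^2}. \tag{A.8}$$
Since $\alpha<p<1$, the two limits just established show that both norms stay bounded away from $0$ and $\infty$. So $R_n\asymp g_n$, which proves the theorem when $\Gamma_0(q)=\infty$.

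*Step 3: the censoring operators.* Assume from now on that $\Gamma_0:=\Gamma_0(q)<\infty$. By Theorem 3, $\Gamma_0\ge2$.

Fix $\varepsilon>0$ with $\Gamma_\varepsilon(q)<\infty$, and apply (3.1) to $S_C=\varepsilon1_{(0,c)}+1-\varepsilon$. This shows that the maps
$$P_c:\ Q^{1/2}a\mapsto Q^{1/2}(1_{(0,c)}a)$$
extend to uniformly bounded operators on $\mathcal G$. They satisfy $P_cP_{c'}=P_{c\wedge c'}$, and $P_c\to I=:P_\infty$ strongly as $c\to\infty$.

The ranges of the projections $P_c^*$ increase with $c$. A vector orthogonal to all of them is killed by every $P_c$, and so is zero. Their union is therefore dense, and $P_c^*\to I$ strongly.

Let $B_n=\mathbb E\,P_{C_n}$. This operator sends $Q^{1/2}a$ to $Q^{1/2}S_{C_n}a$, so $\limsup\|B_n\|^2\le\Gamma_0$. Since $C_n\to\infty$ in probability, both $B_n$ and $B_n^*$ converge strongly to $I$.

Pass to a subsequence along which $x_n\rightsquigarrow(w,d)$. Then $B_nx_n\to w$ weakly, and $B_nx_n-w=B_n(x_n-w)+o(1)$ in norm. Along a further subsequence,
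$$B_nx_n\rightsquigarrow(w,d')\quad\text{with}\quad d'\le\Gamma_0d. \tag{A.9}$$
Note that $x_n'=B_nx_n/\sqrt{R_n}$, and that $\Psi(w,d)=p$ by (A.7).

*Step 4: the upper bound.* The sequence $R_n$ is eventually bounded, because $R_n\asymp g_n$. Suppose $R_n\to R>\Gamma_0$, and put $t^2=\Gamma_0/R<1$. By (A.6)–(A.9) and $\Gamma_0\ge1$,
$$p=\Psi\big(w/\sqrt R,\ d'/R\big)\le\Psi(tw,t^2d)<p,$$
a contradiction.

*Step 5: the lower bound.* Choose the pairs so that $g_n\to\Gamma_0$. By (A.9),
$$\Gamma_0(\|w\|^2+d)=\lim\|B_nx_n\|^2\le\|w\|^2+\Gamma_0d .$$
Since $\Gamma_0>1$, this forces $w=0$. Thus $x_n$ and $x_n'$ both tend weakly to zero. By (A.7), their squared norms both converge to the unique $d_*>0$ with $\Psi(0,d_*)=p$. Equation (A.8) now gives $R_n\to\Gamma_0$.

The remaining assertions follow from Theorems 3 and 5. $\square$

#### Proof of Theorem 8

The likelihood ratio of one observation is $1+\mathcal La/\sqrt n$, and $\mathcal La$ is bounded. By (2.1) and the central limit theorem, the uncensored local experiments converge to the Gaussian shift with likelihood ratios $\exp(W(a)-\|a\|_2^2/2)$. By (K4), there is a function $\varphi$ of $W$, with values in $[0,1]$, such that
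$$\mathsf P(a)=\mathbb E\big[\varphi\exp(W(a)-\|a\|_2^2/2)\big].$$

Let $I_2(q)$, with $q\in L^2$ symmetric, be the projection of $\varphi$ onto the second Wiener chaos. In $L^2(\mathbb P)$,
$$\exp(\eta W(a)-\eta^2\|a\|_2^2/2)=1+\eta W(a)+\tfrac12\eta^2I_2(a\otimes a)+O(\eta^3).$$
Unbiasedness makes the linear term of the power vanish. Hence $\mathsf P(\eta a)=\alpha+\eta^2\mathcal Q(a)+O(\eta^3)$, and $\operatorname{curv}=\mathcal Q\ge0$. This representation of the curvature is the one used in [14, 18]. Under the hypothesis of part 1 we have $q\in\mathcal K_2$, and Theorem 3 with $r=2$ proves part 1.

For part 2, choose $H\in(3/4,1)$ with $1/\sin^2(\pi H)\le G$, and let $(\kappa_j,\phi_j)$ be the eigenpairs of $q_H$. By Theorem 5, it suffices to construct an unbiased test whose curvature kernel is a positive multiple of $q_H$.

Consider the Hilbert space of random variables
$$Y=b_0+\sum_{j\ge1}b_j(Z_j^2-1),\qquad (b_j)\in\ell^2.$$
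By independence, $\mathbb EY^4\le c\,(\mathbb EY^2)^2$ for an absolute constant $c$. So the $L^1$ and $L^2$ norms are equivalent on this space. The functional
$$J(Y)=\mathbb EY_+-\alpha\,\mathbb EY\ \ge\ \min(\alpha,1-\alpha)\,\mathbb E|Y|$$
is therefore coercive, as well as convex and continuous. It has a minimiser $Y$ on the closed hyperplane $\sum_{j\ge1}\kappa_jb_j=1$.

This $Y$ is nonconstant, so it has no atoms, and $J$ is Gateaux differentiable at $Y$. The Lagrange conditions are
$$\mathbb P(Y>0)=\alpha,\qquad\mathbb E\big[1\{Y>0\}(Z_j^2-1)\big]=m\kappa_j\quad(j\ge1).$$
Differentiating in the direction $Y$ shows that $m=J(Y)>0$. If $b_j\le0$ for some $j\ge1$, then $1\{Y>0\}$ is nonincreasing in $Z_j^2$, and the second expectation is nonpositive. Hence $b_j>0$ for all $j\ge1$.

Form $U_n$ with the kernel $\sum_jb_j\phi_j\otimes\phi_j$, and reject when $U_n>-b_0$. By (K3), the limiting power is that of $\varphi=1\{Y>0\}$ in the Gaussian shift. Since all $b_j$ with $j\ge1$ are positive, this power is at least $\alpha$. Since $\varphi$ is even in each $Z_j$, its projection onto the second chaos is
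$$\frac m2\sum_j\kappa_j(Z_j^2-1)=\frac m2\,I_2(q_H).$$
The curvature kernel is thus $\frac m2q_H$, as required. $\square$

## Appendix B. Known Results

**(K1) Arveson's distance formula [1].** The operator-norm distance from a $k\times k$ matrix $U$ to the upper triangular matrices equals $\max_{j<k}\|(U_{il})_{i>j,\,l\le j}\|$. If $U$ is real, taking real parts gives a real minimiser.

**(K2) The Crouzeix–Palencia theorem [5].** If $g$ is holomorphic near the numerical range $N(V)=\{u^*Vu:\|u\|=1\}$ of a matrix $V$, then $\|g(V)\|\le(1+\sqrt2)\max_{N(V)}|g|$.

**(K3) Degenerate U-statistics [6, 11].** Let $h\in L^2(\mu\otimes\mu)$ be symmetric and degenerate, with eigenvalues $\kappa_j$ and orthonormal eigenfunctions $\psi_j$. Suppose the observations are independent with $\mu$-density $1+g/\sqrt n$, where $g\in L^2(\mu)$. Then
$$\frac1n\sum_{i\ne j}h(O_i,O_j)\ \xrightarrow{\ \mathcal D\ }\ \sum_j\kappa_j\big[(Z_j+\langle g,\psi_j\rangle)^2-1\big],$$
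with independent standard normal $Z_j$. Under $\mu$, multiply the summands by $\epsilon_i\epsilon_j$, where the $\epsilon_i$ are independent random signs. The conditional law of the resulting statistic, given the data, converges in probability to the limit with $g=0$.

**(K4) Asymptotic representation [21, Theorem 15.1].** If experiments converge to a dominated experiment, then every pointwise limit of power functions is the power function of a test in the limit experiment.

**(K5) The Gaussian space [20].** Every element of the Gaussian reproducing kernel Hilbert space on an interval extends uniquely to an entire function. Evaluation at $z\in\mathbb C$ is a bounded functional, locally uniformly in $z$. By Cauchy's formula, $\omega\mapsto\omega'(z)$ is bounded too.

**Functions centred under every censoring law.** This fact is classical (compare [19]), and the argument is short. Suppose $\mathbb E_{0,c}\,g(T,\Delta)=0$ for every constant $c$. Then
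$$S_0(c)g(c,0)=-\int_0^cg(t,1)\,dF_0(t).$$
So $g(\cdot,0)$ is locally absolutely continuous and vanishes at $0+$. Put $\phi=g(\cdot,1)-g(\cdot,0)$. Differentiation gives $\partial_tg(t,0)=-\phi(t)\lambda_0(t)$ almost everywhere, and hence $g=\mathcal L\phi$.
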